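\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Which Window Sampling Schemes Give a Central Limit Theorem\\ for a Single Random Sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central limit theorem (CLT) can be read off a single binary sequence by summing its digits over many windows (intervals of positions) and forming a weighted empirical distribution of the normalized sums. We determine exactly when this works. The windows may overlap in any way and the nonnegative weights are arbitrary, provided that each average uses finitely many windows and the weight of short windows tends to zero. A computable scheme of this kind gives the normal law at every Martin-L\"of random sequence if and only if it is asymptotically a mixture of separated families of windows whose Kolmogorov complexity per window tends to zero. This condition is equivalent to the almost sure functional CLT for every iid law with mean $0$ and variance $1$. It is also equivalent to a statement that looks far weaker: for one such law, the weight of the windows with positive sum tends to $1/2$ almost surely. Noncomputable schemes are covered by relativization. We derive a sharp $\log\log$ threshold for overlapping blocks, and show that Schnorr randomness cannot replace Martin-L\"of randomness.
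\end{abstract}

\section{Introduction}

The law of large numbers can be checked on one sequence of coin tosses. The central limit theorem (CLT) cannot, until we decide how to draw a population of samples from that sequence. The natural procedure is to choose many intervals of positions, which we call windows, and to weight the normalized sums over them. Some choices produce the normal law and others do not.

The best known choice uses the windows $\{1,\dots,k\}$. Equal weights fail, while the weights $1/k$ give the almost sure central limit theorem (ASCLT) of Brosamler \cite{Bro}, Schatte \cite{Sch}, and Lacey and Philipp \cite{LP}. Berkes and Cs\'aki \cite{BC} allowed larger weights, and H\"ormann \cite{Hor} came close to settling the weight problem for these windows under regularity conditions. Sliding windows of a common length are the basis of subsampling \cite{PR}. In algorithmic randomness, Vuerinckx and Moreau \cite{VM} proved the ASCLT, and a CLT for disjoint windows of lengths $1,2,3,\dots$, at every Martin-L\"of random (MLR) sequence and even at every Schnorr random one. They asked what happens when the windows overlap, and when digits are replaced by functions of blocks of digits.

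Each of these results concerns one arrangement of windows. We give a necessary and sufficient condition for all arrangements and all nonnegative weights, assuming only that each average is finite and that the weight of short windows tends to zero (Theorem \ref{main}). Up to small displacements of the windows, the scheme must be a mixture of separated families that can be described with $o(1)$ bits per window. For a noncomputable scheme, descriptions and randomness are taken relative to the scheme. The condition recalls Kolmogorov's demand that a selection rule be simple compared with the size of the sample it selects \cite{Kol}. Here simplicity turns out to be necessary as well.

The theorem has a purely probabilistic consequence. Suppose that, for fair coin tosses, the windows with a majority of $1$s almost surely have limiting weight $1/2$. Then the same scheme satisfies the almost sure functional CLT for every iid law with mean $0$ and variance $1$. Thus, for windows, a single law of large numbers forces the whole invariance principle. This is false for general sets of positions. We also answer the two questions from \cite{VM} as far as distribution functions are concerned. Convergence of moments is not treated.

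The linear analogue of our problem asks which summation methods satisfy the strong law for coin tosses. Hill \cite{Hill} and Weber \cite{Web} gave conditions for this, and the theorem of Bednorz and Lata{\l}a \cite{BL} describes the underlying suprema geometrically. Our necessity proof has two main steps. It first extracts such a linear problem from the nonlinear statistics of overlapping windows. It then solves the linear problem effectively, without using \cite{BL}.

Section \ref{sec:main} contains the main theorem, the proof of sufficiency, and the applications. Necessity is proved in Section \ref{sec:nec}.

\section{Preliminaries}

Background on complexity and randomness can be found in Downey and Hirschfeldt \cite{DH}.

\medskip
\textbf{Notation} A binary sequence $\omega$ is identified with the signs $r_i=2\omega_i-1$. An iid sequence is \textit{standard} if its terms have mean $0$ and variance $1$. We extend iid sequences to indices in $\Z$ when convenient. We write $\Phi$ for the standard normal distribution function, $W$ for Brownian motion, and $W(h)=\int h\,dW$ for $h\in L^2(\R)$. The symbol $\log$ has base $2$. Constants $C$ may change from line to line.

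A \textit{window} is a set $I=\{a+1,\dots,b\}$ with integers $0\le a<b$, identified with the real interval $(a,b]$. For a real sequence $x$, put
\[ X_I(x)=|I|^{-1/2}\sum_{i\in I}x_i. \]
Let $B_I(x)\in C[0,1]$ be the polygonal path with value $|I|^{-1/2}(x_{a+1}+\dots+x_{a+t})$ at time $t/|I|$, for $0\le t\le |I|$.

\medskip
\textbf{Complexity and randomness} We write $K$ for prefix-free Kolmogorov complexity. Finite sets are coded by the complete list of their elements. We have $K\ge1$ and $\sum_x2^{-K(x)}\le1$. If $T\ge0$ is a lower semicomputable function of $\omega$ with $\E T\le1$, then the sets $\{T>2^i\}$ form a Martin-L\"of test, so $T$ is finite at every MLR sequence.

\medskip
\textbf{Probability} Besides the theorems of Lindeberg and Donsker, we use three standard facts.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item Split $L$ fair signs into a fixed number of equal parts, and condition on their total being $s$, where $|s|\le A\sqrt L$ and $A$ is fixed. Take the normalized sums of the parts and subtract their average. As $L\to\infty$, this vector converges in law, uniformly in $s$, to the corresponding vector for independent standard normal variables. This follows from the local de Moivre--Laplace theorem.
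\item Let $\eps_c$ be independent fair signs and let $g_c$ be $1$-Lipschitz with $g_c(0)=0$. For every finite set of finitely supported vectors $w$, the contraction principle \cite[Theorem 4.12]{LT} gives
\[ \E\max_w\Big|\sum_c\eps_cg_c(w(c))\Big|\le2\,\E\max_w\Big|\sum_c\eps_cw(c)\Big|. \]
\item A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. If $P^*$ has relative entropy $D$ with respect to $P$, then $P^*(G)\ln(1/P(G))\le D+\ln2$ for every event $G$.
\end{enumerate}

\section{A criterion for the central limit theorem}\label{sec:main}
\subsection{Main theorem and proof}

\begin{definition}
A \textit{scheme} is a sequence $(\mu_n)$ of finitely supported probability measures on windows such that $\mu_n\{I:|I|\le L\}\to0$ for every $L$. It is \textit{computable} if from $n$ one can compute a finite list containing the support of $\mu_n$, together with the weights as computable reals. At a sequence $x$, the scheme satisfies
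\begin{itemize}[noitemsep]
\item the \textit{majority law} if $\mu_n\{I:X_I(x)>0\}\to1/2$;
\item the \textit{CLT} if $\sup_t|\mu_n\{I:X_I(x)\le t\}-\Phi(t)|\to0$;
\item the \textit{functional CLT} if the law of $B_I(x)$, with $I$ drawn from $\mu_n$, converges weakly to Wiener measure on $C[0,1]$.
\end{itemize}
\end{definition}

Each property in this list implies the one before it. To state the criterion, we compare windows by the metric
\[ d(I,J)=\frac{|I\triangle J|}{|I\cup J|}\le1. \]
For probability measures on windows, $d(\mu,\nu)$ is the least mean distance in a coupling of $\mu$ and $\nu$. A finite nonempty set $S$ of windows is \textit{separated} if $d(I,J)\ge1/2$ for all distinct $I,J\in S$. Its uniform distribution is denoted by $u_S$.

\begin{definition}
The \textit{cost per sample} of a probability measure $\mu$ on windows is
\begin{equation}\label{kappa}
\kappa(\mu)=\inf\Big\{\,d\Big(\mu,\sum_Sb_Su_S\Big)+\sum_Sb_S\frac{K(S)}{|S|}\,\Big\},
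\end{equation}
where the infimum is over finitely supported probability vectors $(b_S)$ indexed by separated sets.
\end{definition}

For example, the $n$th average of the ASCLT is within $O(1/m)+o(1)$ of the equal mixture of the $m$ separated sets $\{(0,\lfloor2^{i+v/m}\rfloor]:0\le i<\log n\}$, $0\le v<m$. For fixed $m$, each has about $\log n$ members and complexity $O(\log\log n)$. Hence the cost per sample tends to $0$.

We first show that vanishing cost is sufficient. Fix a standard iid sequence $\xi$, a $1$-Lipschitz function $F:C[0,1]\to[-1,1]$ and $0<\delta\le1/4$. Define
\[ G_I=\max\{F(B_J(\xi)):J\text{ a window},\ d(I,J)\le\delta\}. \]
The next lemma says that these variables concentrate on separated sets as if they were independent. Its proof is postponed to the end of this subsection.

\begin{lemma}\label{conc}
There are absolute constants $\lambda_0>0$ and $C_0\in\mathbb N$ such that, for every separated $S$ and $0<\lambda\le\lambda_0$,
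\[ \E\exp\Big(\lambda\sum_{I\in S}(G_I-\E G_I)\Big)\le\exp(C_0\lambda^2|S|). \]
\end{lemma}

\begin{proposition}\label{suff}
A scheme with $\kappa(\mu_n)\to0$ satisfies the functional CLT almost surely for every standard iid sequence, and at every MLR sequence.
\end{proposition}

\begin{proof}
By Lemma \ref{conc}, the sum over all separated sets
\[ T=\sum_S2^{-K(S)}\exp\Big(\lambda\sum_{I\in S}(G_I-\E G_I)-C_0\lambda^2|S|\Big) \]
has expectation at most $1$. Wherever $T$ is finite, every separated $S$ satisfies
\begin{equation}\label{allS}
\int(G_I-\E G_I)\,du_S\le C_0\lambda+\frac{1+\ln^+T}{\lambda}\cdot\frac{K(S)}{|S|}.
\end{equation}
Choose mixtures $\nu_n$ for which both terms in \eqref{kappa} tend to $0$. Markov's inequality in an optimal coupling gives
\[ \int F(B_I)\,d\mu_n\le\int G_I\,d\nu_n+\frac{2d(\mu_n,\nu_n)}{\delta}. \]
It also gives $\nu_n\{|I|\le L\}\le\mu_n\{|I|\le2L\}+4d(\mu_n,\nu_n)\to0$. Averaging \eqref{allS}, we obtain
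\[ \limsup_n\int F(B_I)\,d\mu_n\le C_0\lambda+\limsup_{|I|\to\infty}\E G_I. \]

Let $I^*$ be the interval concentric with $I$ and three times as long. If $d(I,J)\le\delta$, then
\[ \|B_J-B_I\|_\infty\le C\delta\|B_{I^*}\|_\infty+C\sup_{|s-t|\le C\delta}|B_{I^*}(s)-B_{I^*}(t)|. \]
By Donsker's theorem, $\limsup_{|I|\to\infty}\E G_I$ therefore tends to $\E F(W)$ as $\delta\to0$.

Let $\lambda,\delta\to0$ through the rationals, and let $F$ range over the functions
\[ F(g)=\pm\min\Big(q_0,\ \max_{1\le i\le m}(q_i-\|g-g_i\|_\infty)^+\Big), \]
with rational $q_i\in(0,1]$ and rational polygonal paths $g_i$. Multiples of these functions increase to the indicators of finite unions of small rational balls, so the family determines weak convergence. Thus the functional CLT holds wherever countably many variables $T$ are all finite, which is almost surely the case.

For coin tosses, $G_I$ is a computable function of finitely many digits, uniformly in $I$. Each $T$ is then lower semicomputable, and hence finite at every MLR sequence.
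\end{proof}

The converse is the harder half, and occupies Section \ref{sec:nec}.

\begin{proposition}\label{nec}
If a computable scheme satisfies the majority law almost surely for some standard iid sequence, then $\kappa(\mu_n)\to0$.
\end{proposition}

Almost every sequence is MLR, so the two propositions combine to give our main result.

\begin{theorem}\label{main}
For a computable scheme $(\mu_n)$, the following are equivalent.
\begin{enumerate}[noitemsep]
\item $\kappa(\mu_n)\to0$.
\item The functional CLT holds at every Martin-L\"of random sequence.
\item The functional CLT holds almost surely for every standard iid sequence.
\item The CLT holds almost surely for fair coin tosses.
\item The majority law holds almost surely for some standard iid sequence.
\end{enumerate}
For an arbitrary scheme, the same is true when $K$ and Martin-L\"of randomness are taken relative to any oracle that computes the scheme. In particular, statements 3, 4 and 5 are equivalent for every scheme.
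\end{theorem}

The last part holds because both proofs relativize. We call a scheme \textit{valid} if it satisfies statements 3--5. The almost sure part of Proposition \ref{suff} uses only that $K$ is the length function of a prefix code. The criterion can therefore be stated without computability: an arbitrary scheme is valid if and only if \eqref{kappa} tends to $0$ along it when $K$ is replaced by the lengths of some prefix code for the separated sets.

It remains to supply the concentration estimate.

\begin{proof}[Proof of Lemma \ref{conc}]
If $d(I,J)\le1/4$, then $J\subset I^*$ and $|J|\ge\frac34|I|$. List $S$ as $I_1,\dots,I_m$ in order of nondecreasing length, and put
\[ A_h=I_h^*\setminus\bigcup_{l<h}I_l^*,\qquad Y_h=|I_h|^{-1/2}\max_{J\text{ an interval}}\Big|\sum_{i\in A_h\cap J}\xi_i\Big|. \]
The sets $A_h$ are disjoint, and $\sum_IG_I$ is a function of the independent blocks $(\xi_i)_{i\in A_h}$. Doob's inequality gives $\E Y_h^2\le48$.

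Call $\lfloor\log|I|\rfloor$ the level of $I$. The block $A_h$ affects $G_{I_l}$ only if $l\ge h$ and $I_l^*$ meets $I_h^*$. There are at most $C$ such windows at each level $i$. Indeed, their endpoints lie in an interval of length $C2^i$, and two windows of level $i$ whose corresponding endpoints differ by at most $2^i/8$ are at distance at most $1/4$.

Replace the block $A_h$ by an independent copy, with corresponding maximum $Y_h'$. The sum $\sum_IG_I$ changes by at most
\[ C\sum_{v\ge0}\min\big(1,2^{-v/2}(Y_h+Y_h')\big)\le C\ln(2+Y_h)+C\ln(2+Y_h'). \]
Reveal the blocks in order. The martingale differences of $\sum_IG_I$ then satisfy $|D_h|\le C\ln(2+Y_h)$, and $Y_h$ is independent of the earlier blocks. Hence $\E[e^{c|D_h|}\mid\text{past}]\le C$ for an absolute $c>0$. Since $D_h$ has conditional mean $0$, Taylor's formula gives $\E[e^{\lambda D_h}\mid\text{past}]\le1+C\lambda^2$ for $0<\lambda\le c/2$. Multiplying these bounds proves the lemma.
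\end{proof}

\subsection{Particular schemes and variations}

\underline{Overlapping blocks}: In \cite{VM} the $k$th sample uses $k$ new digits. We now let it share all but $s_k$ of its digits with the next sample. The original scheme is the case $s_k=k$.

\begin{corollary}\label{overlap}
Let $(s_k)$ be a computable nondecreasing sequence of integers with $1\le s_k\le k$. Put $a_k=s_1+\dots+s_{k-1}$ and $I_k=(a_k,a_k+k]$, and let $\mu_n$ be uniform on $I_1,\dots,I_n$. The CLT holds at every MLR sequence if and only if $s_k/\log\log k\to\infty$.
\end{corollary}

\begin{proof}
Suppose that $s_k/\log\log k\to\infty$, and fix $t$. At a transport cost of $C2^{-t}$, we may assume that all binary digits of $n$ after the first $t$ are zero. Partition $\{1,\dots,n\}$ into the intervals
\[ A_{j,i}=\{k\le n:2^j\le k<2^{j+1},\ 2^i\le s_k<2^{i+1}\},\qquad i\le j. \]
For a nonempty $A_{j,i}$, put $g=2^{j+1-i}$ and $h=\max(1,2^{-t}g)$. Move each index down to the nearest one congruent to $\min A_{j,i}$ modulo $h$. This moves its window by at most $C2^{-t}$ in the metric $d$. Give each resulting index weight $h/n$. Over all $A_{j,i}$ this adds mass at most $C2^{-t}$, which we remove by normalizing.

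The resulting indices in $A_{j,i}$ fall into at most $g/h\le2^t$ classes modulo $g$. Each class gives a set $S$ of disjoint windows. It is described by $j$, $i$, the number of the class, and, if $j=\lfloor\log n\rfloor$, the leading digits of $n$. Thus $K(S)\le4\log(j+2)+C_t$. Only values of $i$ with $2^{i+1}>s_{2^j}$ occur, so the second term of \eqref{kappa} is at most
\[ \frac Cn\sum_{2^j\le n}2^j\,\frac{\log(j+2)+C_t}{s_{2^j}}\longrightarrow0. \]
As $t$ is arbitrary, $\kappa(\mu_n)\to0$.

Conversely, suppose that $\kappa(\mu_n)\to0$, and take $n=2^{j+1}$. Let $\mathcal A$ consist of the windows within distance $1/4$ of some $I_k$ with $n/2<k\le n$. These have length comparable to $2^j$ and lie in an interval of length $C2^js_n$. A separated set therefore contains at most $Cs_n$ of them. For large $j$, a nearly optimal mixture in \eqref{kappa} gives $\mathcal A$ mass at least $3/8$. The sets with $|S\cap\mathcal A|\ge|S|/8$ then have total weight at least $1/4$, so one of them satisfies $K(S)=o(|S|)$. For this set $|S|\le Cs_n$, and any member of $S\cap\mathcal A$ determines $j$ up to a constant. Hence
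\[ K(j)\le K(S)+2\log|S|+C=o(s_{2^{j+1}}). \]
For every large $J$, some $j\in[J/2,J)$ has $K(j)\ge\log J-2$. Monotonicity now gives $\log J=o(s_{2^J})$, as required.
\end{proof}

\underline{Functions of blocks}: Let $g:\{0,1\}^k\to\R$ have computable values, mean $0$ and variance $1$. Let $\xi_i$ be its value on the $i$th block of $k$ digits of $\omega$. The variables $T$ in Proposition \ref{suff} are again lower semicomputable in $\omega$. So every valid computable scheme satisfies the functional CLT at $\xi$ whenever $\omega$ is MLR, with no further condition on $g$.

\medskip
\underline{Weaker randomness}: There are computably random, and hence Schnorr random, sequences with $K(\omega_1\dots\omega_n)=O(\log n)$ \cite{LL}. The next result therefore shows that neither notion can replace Martin-L\"of randomness in Theorem \ref{main}.

\begin{proposition}
Let $h$ be a computable integer function with $h(n)=o(n)$. There is a valid computable scheme whose CLT fails at every $\omega$ such that $K(\omega_1\dots\omega_n)\le h(n)$ for infinitely many $n$.
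\end{proposition}

\begin{proof}
We may assume $h(n)\ge\sqrt n$. Put $\ell=\lceil\sqrt{n/h(n)}\rceil$ and $m=\lfloor n/\ell\rfloor$, so that $\ell\to\infty$ and $h(n)=o(m)$. Enumerate without repetition the pairs $(n,S)$ in which $S$ consists of at least half of the windows $(i\ell,(i+1)\ell]$, $0\le i<m$, and $K(S)\le2h(n)$. Each $n$ occurs finitely often, and every large $n$ occurs. The measures $u_S$ form a computable scheme with $\kappa(u_S)\le4h(n)/m\to0$.

Let $n$ be large with $K(\omega_1\dots\omega_n)\le h(n)$. Among the $m$ windows, either those with $X_I\ge0$ or those with $X_I\le0$ form a set in the list. Its empirical distribution function is at distance at least $1/2$ from $\Phi$.
\end{proof}

\underline{General sets of positions}: Theorem \ref{main} depends on the samples being taken over intervals. For each $m$ and each perfect matching of $\{1,\dots,2m\}$, consider the law of the following random set. With $k=\lfloor m^{1/4}\rfloor$, take $k$ random pairs of the matching and $k$ random positions in $(2m,4m]$. List these laws in order of increasing $m$.

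Almost surely the sums of the signs over $(0,2m]$ and $(2m,4m]$ are $O(m^{0.6})$. The normalized sum over the random set is then asymptotically $N(0,(1+4p)/3)$, uniformly over matchings, where $p$ is the proportion of pairs with equal digits. So the majority law holds. The CLT fails, since some matchings have $p\to1$.

\section{The necessity of the criterion}\label{sec:nec}

Throughout this section, $(\mu_n)$ is a computable scheme that satisfies the majority law almost surely for a standard iid sequence $\xi$. A sequence of random variables $Z_n$ is \textit{negligible} if
\[ \E\sup_{n\ge N}|Z_n|\to0\qquad\text{as }N\to\infty. \]
Let $H$ be the space of real intervals $(a,b]$, $a<b$, topologized by their endpoints. A \textit{cell} is a pair $c=(j,k)$ of nonnegative integers. It stands for the scale $2^j$ and the position $2^jk$. Let $(\eps_c)$ be independent fair signs.

The proof rests on two lemmas. The first replaces the overlapping samples by one independent sign per cell. The second turns a strong law for these signs into short descriptions.

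\begin{lemma}\label{decouple}
For every continuous $\chi:H\to\R$ with compact support, the sequence
\[ \sum_{c=(j,k)}\eps_c\int\chi(2^{-j}I-k)\,d\mu_n(I) \]
is negligible.
\end{lemma}

\begin{lemma}\label{compress}
Let $(w_n)$ be uniformly computable nonnegative vectors indexed by cells, with $\|w_n\|_1\le1$, supported in finite sets computable from $n$. Suppose that $\sum_c\eps_cw_n(c)$ is negligible. Then there are coefficients $\beta_{n,A}\ge0$, indexed by finite sets $A$ of cells and with finitely many nonzero for each $n$, such that
\[ \Big\|w_n-\sum_A\beta_{n,A}\mathbf 1_A\Big\|_1+\sum_A\beta_{n,A}K(A)\longrightarrow0. \]
\end{lemma}

We deduce the converse from these lemmas before proving them.

\begin{proof}[Proof of Proposition \ref{nec}]
Fix $m\ge1$ and put $\Lambda(x)=(1-|x|)^+$. For $\alpha\in\{0,\dots,m-1\}^2$ and $c=(j,k)$, define
\[ \chi^\alpha((a,a+\ell])=\Lambda(ma-\alpha_1)\,\Lambda(m\log\ell-\alpha_2),\qquad w_n^\alpha(c)=\int\chi^\alpha(2^{-j}I-k)\,d\mu_n(I). \]
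For $x\ge0$ we have $\sum_{i\ge0}\Lambda(x-i)=1$. Hence $\sum_{\alpha,c}\chi^\alpha(2^{-j}I-k)=1$ for every window $I$.

Let $I_{\alpha,c}$ be the window with left endpoint $\lfloor2^j(k+\alpha_1/m)\rfloor$ and length $\lfloor2^{j+\alpha_2/m}\rfloor$. If $\chi^\alpha(2^{-j}I-k)>0$, then $d(I,I_{\alpha,c})\le C/m+C/|I|$. Let $\nu_n$ be the probability measure that puts mass $w_n^\alpha(c)$ at $I_{\alpha,c}$ for each $(\alpha,c)$. It follows that
\[ d(\mu_n,\nu_n)\le C/m+o(1). \]

By Lemma \ref{decouple}, we can apply Lemma \ref{compress} to each of the $m^2$ sequences $(w_n^\alpha)$. Split every resulting set $A$ into four parts according to the parities of $j$ and $k$. Within one part, two windows $I_{\alpha,c}$ with the same $j$ are disjoint, and two with different $j$ have lengths in ratio at least $4$. Each nonempty part thus gives a separated set $S$ of the same size, with $K(S)\le C_mK(A)$.

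Give $u_S$ the coefficient $\beta_{n,A}|S|$, and sum over all $\alpha$, $A$ and parts. The resulting measure differs from $\nu_n$ by $o(1)$ in total variation. The sum of the coefficients multiplied by $K(S)/|S|$ tends to $0$. After normalizing, we get $\limsup_n\kappa(\mu_n)\le C/m$ with $C$ absolute. Let $m\to\infty$.
\end{proof}

Lemma \ref{decouple} needs two preparations. The first passes from $\xi$ to coin tosses and smooths the majority function. We write $\mathrm{He}_m$ for the Hermite polynomials of the standard normal law.

\begin{lemma}\label{smooth}
There is a smooth odd function $f$ with $|f|,|f'|,|f''|\le1$ such that $\int f(X_I(r))\,d\mu_n$ is negligible for independent fair signs $r$. Moreover, for standard normal $Z$ we have $\E[f(Z)\mathrm{He}_m(Z)]\ne0$ for all odd $m$.
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi_1$ and put $v(x)=\frac12\E\,\mathrm{sign}(x-\xi')$. Given $\xi$, choose independent signs $r_i$ with means $v(\xi_i)$. Unconditionally they are independent and fair, and
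\[ \E[\xi_i\mid r]=\rho r_i,\qquad\rho=\tfrac14\E|\xi_1-\xi'|\in(0,\tfrac12). \]
Given $r$, the $\xi_i$ are independent, and each has one of two fixed laws. Their variances are $\sigma^2+\tau r_i$, where $\sigma^2=1-\rho^2$ and $|\tau|\le1$. So $X_I(\xi)$ has conditional mean $\rho X_I(r)$ and conditional variance $\sigma^2+\tau X_I(r)/\sqrt{|I|}\le2$.

Put $f(x)=\Phi(\rho x/\sigma)-\frac12$. Use Lindeberg's theorem when $X_I(r)$ is bounded and Chebyshev's inequality when it is large. This gives
\[ \sup_r\big|P(X_I(\xi)>0\mid r)-\tfrac12-f(X_I(r))\big|\to0\qquad\text{as }|I|\to\infty. \]
By dominated convergence, $\mu_n\{X_I(\xi)>0\}-\frac12$ is negligible. By Jensen's inequality, so is its conditional expectation given $r$. This proves the first claim.

Finally, $\E f(Z+t)=\Phi(\rho t)-\frac12$. Differentiating at $0$ gives $\E[f(Z)\mathrm{He}_m(Z)]=\rho^m\Phi^{(m)}(0)$, which is nonzero for odd $m$.
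\end{proof}

The second preparation hides independent signs inside the coin tosses by means of a Riesz product. For $J\in H$, let $e_J=|J|^{-1/2}\mathbf 1_J$. Let $h_J$ be the Haar function, equal to $e_J$ on the left half of $J$ and to $-e_J$ on the right half.

Given integers $p,q\ge1$, put $Q_0=(-2^{p-1},2^{p-1}]$. Consider the $2^q-1$ intervals $\Delta$ obtained from $Q_0$ by fewer than $q$ bisections. A \textit{probe} is a mean-zero variable $\Psi=\psi((W(h_\Delta))_\Delta)$ with $\psi$ bounded and continuous. Its \textit{response} is the function
\[ \varphi(J)=\E[f(W(e_J))\Psi],\qquad J\in H. \]
Let $\tau_Q$ be the increasing affine map that takes an interval $Q$ onto $Q_0$. A \textit{grid} consists of nested partitions of $\Z$ into intervals of length $2^i$, one partition for each $i\ge0$.

\begin{lemma}\label{tilt}
Let $\varphi$ be the response of a probe with parameters $p,q$. Let $\mathcal Q$ be a family of intervals of one grid, all of length at least $2^q$, such that any two lengths are equal or have ratio at least $2^q$. Then, for independent fair signs $\eps_Q$, the sequence $\sum_{Q\in\mathcal Q}\eps_Q\int\varphi(\tau_QI)\,d\mu_n(I)$ is negligible.
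\end{lemma}

\begin{proof}
By scaling, assume $|\psi|\le1/2$. We first take $\mathcal Q$ finite and prove bounds that do not depend on it.

For a grid interval $\Delta$ of length at least $2$, let $\eta_\Delta=\sum_ih_\Delta(i)r_i$ and $r(\Delta)=\sum_{i\in\Delta}r_i$. Say that $Q\in\mathcal Q$ \textit{owns} $\Delta$ if $\Delta\subset Q$ and $|\Delta|>2^{-q}|Q|$. Each $\Delta$ has at most one owner. Let $\eta^Q$ be the vector of coefficients owned by $Q$. For $0<\theta\le1$ and fixed signs $\eps$, put
\[ \psi_Q=\psi(\eta^Q)-\E[\psi(\eta^Q)\mid r(Q)],\qquad D_\eps=\prod_{Q\in\mathcal Q}(1+\theta\eps_Q\psi_Q)\ge0. \]
The factor of $Q$ can be deleted from an expectation whenever all other terms depend on the digits in $Q$ only through $r(Q)$. The factors of the other intervals of equal or greater length have this property. Deleting factors from the shortest upward, we find $\E D_\eps=1$.

Thus $D_\eps$ is the density of a probability measure $P_\eps$, with expectation $\E_\eps$. The same holds for every subfamily of $\mathcal Q$. The average of $P_\eps$ over $\eps$ is the fair coin measure.

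\textit{Step 1: second moments.} We claim that $\E_\eps\eta_\Delta^2\le4$. Let $U$ be the owner of $\Delta$, or $\Delta$ itself if there is no owner. Delete the factors with $Q\subsetneq U$, and bound the factor of $U$, if present, by $2$. The remaining product has mean $1$ and depends on the digits in $U$ only through $r(U)$. By exchangeability, for distinct $i,i'\in U$,
\[ \E[\eta_\Delta^2\mid r(U)]=1-\E[r_ir_{i'}\mid r(U)]\le2. \]
This proves the claim.

Every interval $I$ of integers has the $L^2$ expansion $X_I=\sum_\Delta\langle e_I,h_\Delta\rangle\eta_\Delta$. At most two terms of each length are nonzero, and
\begin{equation}\label{haar}
|\langle e_I,h_\Delta\rangle|\le\min\big(|\Delta|/|I|,\ |I|/|\Delta|\big)^{1/2}.
\end{equation}
Hence $\E_\eps X_I^2\le C$. Moreover, any collection of terms with $|\Delta|/|I|\notin[2^{-t},2^t]$ contributes at most $C2^{-t/2}$ in $L^2(P_\eps)$.

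\textit{Step 2: comparison with a Gaussian model.} Replace $\eta_\Delta$ by $W(h_\Delta)$, $X_I$ by $W(e_I)$, and $\psi_Q$ by $\psi(\eta^Q)$. Write $\widetilde\E_\eps$ for the resulting tilted expectation. The factors of the density are now independent, so the bounds of Step 1 hold here too. We claim that
\begin{equation}\label{compare}
\E_\eps f(X_I)-\widetilde\E_\eps f(X_I)\to0\qquad\text{as }|I|\to\infty,
\end{equation}
uniformly in $\eps$, $\mathcal Q$ and the position of $I$.

Fix $t$. Choose powers of two $L^-<2^{-t}|I|$ and $L^+\ge2^t|I|$, within a factor $2^{q+1}$ of these bounds, that lie in none of the open intervals $(2^{-q}|Q|,|Q|)$. This is possible because these open intervals are equal or disjoint. Let $X_I'$ be the part of the expansion with $L^-<|\Delta|\le L^+$. Replacing $X_I$ by $X_I'$ changes both expectations by at most $C2^{-t/2}$.

Cover $I$ by two adjacent grid intervals $U_1,U_2$ of length $L^+$. In $\E_\eps f(X_I')$, delete the factors with $|Q|\le L^-$. Let $D_{\rm in}$ be the product of the remaining factors with $Q\subset U_1$ or $Q\subset U_2$, and let $D_{\rm out}$ be the product of the rest. By the choice of $L^+$, the product $D_{\rm out}$ depends on the digits in $U_1,U_2$ only through their two sums. Therefore
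\[ \E_\eps f(X_I')=\E\Big[D_{\rm out}\;\E\big[f(X_I')D_{\rm in}\mid r(U_1),r(U_2)\big]\Big]. \]
Step 1, applied to the subfamily defining $D_{\rm out}$, shows that the normalized sums $r(U_i)/\sqrt{L^+}$ are bounded in $L^2$ under this density. The inner expectation is bounded in terms of $t$ and $q$. It therefore suffices to evaluate it when those normalized sums are bounded.

By the choice of $L^-$, the only coefficients involved are the $\eta_\Delta$ with $\Delta\subset U_i$ and $|\Delta|>L^-$. Their number is bounded in terms of $t$ and $q$. By (P1), they converge conditionally to independent standard normal variables. The normalized sums $r(Q)/\sqrt{|Q|}$ occurring in $D_{\rm in}$ are then tight. So, again by (P1), the centering terms $\E[\psi(\eta^Q)\mid r(Q)]$ tend to $\E\Psi=0$ in probability.

There are finitely many patterns of factors and signs, and the coefficients of $X_I'$ range over a bounded set. Hence the inner expectation equals $\widetilde\E_\eps f(X_I')+o(1)$, uniformly. Letting $t\to\infty$ proves \eqref{compare}.

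\textit{Step 3: linearization.} In the Gaussian model, let $V_Q$ be the part of the expansion of $X_I$ owned by $Q$. By \eqref{haar}, $\sum_Q\|V_Q\|_2\le C$. Regard $g(\theta)=\widetilde\E_\eps f(X_I)$ as a polynomial in $\theta$. Since $f$ is odd, $g(0)=0$. By translation and scaling of $W$,
\[ g'(0)=\sum_Q\eps_Q\varphi(\tau_QI). \]
The variable $X_I-V_Q$ is independent of the centered variable $\psi_Q$, so $|\varphi(\tau_QI)|\le\|V_Q\|_2$. In particular, the series in the lemma converges absolutely.

The derivative $g''(\theta)$ is a sum over pairs $Q\ne Q'$ of expectations of $\pm f(X_I)\psi_Q\psi_{Q'}$ times the other factors. By independence and centering, we may replace $f(X_I)$ in such a term by
\[ f(X_I)-f(X_I-V_Q)-f(X_I-V_{Q'})+f(X_I-V_Q-V_{Q'}). \]
This has absolute value at most $|V_QV_{Q'}|$. The product of the other factors is nonnegative, has mean $1$, and is independent of $\eta^Q,\eta^{Q'}$. Thus $|g''|\le C$ on $[0,1]$. Together with \eqref{compare}, this gives
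\[ \E_\eps f(X_I)=\theta\sum_Q\eps_Q\varphi(\tau_QI)+O(\theta^2)+o(1)\qquad\text{as }|I|\to\infty. \]

Integrate against $\mu_n$, take the supremum over $n\ge N$, and average over $\eps$. The measures $P_\eps$ average to the fair coin measure, so Jensen's inequality yields
\[ \E\sup_{n\ge N}\Big|\sum_Q\eps_Q\int\varphi(\tau_QI)\,d\mu_n\Big|\le\frac1\theta\,\E\sup_{n\ge N}\Big|\int f(X_I(r))\,d\mu_n\Big|+C\theta+o(1) \]
as $N\to\infty$, uniformly over finite $\mathcal Q$. Fatou's lemma extends the bound to infinite $\mathcal Q$. Now apply Lemma \ref{smooth}, letting first $N\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decouple}]
We approximate $\chi$ by responses in the seminorm
\[ \|g\|_*=\sup_{I\text{ a window}}\ \sum_{j,k\ge0}\ \sup_{|s|\le1}|g(2^{-j}I-k-s)|. \]
Let $\mathcal E$ be the space of compactly supported step functions with dyadic rational breakpoints and integral $0$. It is dense in $L^2(\R)$. It is also the directed union, over $p$ and $q$, of the spans of the Haar functions used in probes. In particular, the responses form a vector space. Let $\mathcal V$ be its closure for $\|\cdot\|_*$.

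For $h\in\mathcal E$, put $\ell_h(J)=\langle e_J,h\rangle$. This function is continuous on $H$ and bounded by $C_h\min(|J|,1/|J|)^{1/2}$. It vanishes unless an endpoint of $J$ lies in the convex hull of the support of $h$. Consequently $\ell_h\in C_0(H)$. Also $\|\ell_h\|_*<\infty$, since boundedly many $k$ contribute for each $j$.

Let $\Psi$ be a square-integrable mean-zero function of the coefficients $W(h_\Delta)$, for fixed $p,q$. Removing these coefficients from $W(e_J)$ leaves a variable independent of $\Psi$. Therefore
\[ |\E[f(W(e_J))\Psi]|\le\|\Psi\|_2\sum_\Delta|\ell_{h_\Delta}(J)|. \]
Probes are dense in $L^2$ among such $\Psi$, so the function $J\mapsto\E[f(W(e_J))\Psi]$ lies in $\mathcal V$. Taking $\Psi=\mathrm{He}_m(W(h))$ with $\|h\|_2=1$ gives the function $\E[f(Z)\mathrm{He}_m(Z)]\,\ell_h^m$. By Lemma \ref{smooth} and polarization, $\mathcal V$ contains every product of an odd number of functions $\ell_h$.

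The algebra generated by the products $\ell_h\ell_{h'}$ has no common zero. It separates the points of $H$: if $\ell_h(J)^2=\ell_h(J')^2$ for all $h\in\mathcal E$, then $\langle e_J,e_{J'}\rangle^2=1$ by density, so $J=J'$. By the Stone--Weierstrass theorem, this algebra is uniformly dense in $C_0(H)$.

Choose $h_0\in\mathcal E$ equal to $1$ on all intervals in the support of $\chi$. Then $\chi=\ell_{h_0}\chi_1$, where $\chi_1(J)=\chi(J)/\sqrt{|J|}$. For $g$ in the algebra, we have $\ell_{h_0}g\in\mathcal V$ and
\[ \|\chi-\ell_{h_0}g\|_*\le\|\ell_{h_0}\|_*\,\|\chi_1-g\|_\infty. \]
Hence $\chi\in\mathcal V$.

Fix $\delta>0$ and a response $\varphi$, with parameters $p,q$, such that $\|\chi-\varphi\|_*\le\delta$. Take an integer $R\ge\max(q,p+1)$. Divide the cells with $j\ge q$ into finitely many classes according to $j$ modulo $R$ and $k$ modulo $2^p$. In one class, let $b\in[0,2^p)$ be the residue of $k-2^{p-1}$ modulo $2^p$, and set
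\[ s_c=b\sum_{\substack{0\le i<j\\ i\equiv j\ (\mathrm{mod}\ R)}}2^{i-j}\le2^{p+1-R},\qquad Q_c=2^j(Q_0+k+s_c). \]
The interval $Q_c$ has length $2^{j+p}$. Modulo this length, its left endpoint is $b\sum_i2^i$, summed over $0\le i\le j$ with $i\equiv j\pmod R$. These residues are compatible because $R\ge p$. So the intervals $Q_c$ of one class belong to a single grid, and Lemma \ref{tilt} applies to them. Adding the classes, we see that
\[ \sum_{c:\,j\ge q}\eps_c\int\varphi(2^{-j}I-k-s_c)\,d\mu_n(I) \]
is negligible.

Replacing $\varphi$ by $\chi$ changes this sum by at most $\delta$. For each $I$, boundedly many cells contribute to the sum with $\chi$, and $\chi$ is uniformly continuous. Hence, for large $R$, removing the shifts $s_c$ changes the sum by at most another $\delta$. The cells with $j<q$ involve only windows of bounded length and contribute $o(1)$. All three bounds are deterministic and $\delta$ is arbitrary, so the lemma follows.
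\end{proof}

The last proof uses the martingale of a maximum as a predictor, a device from prediction with static experts \cite[Chapter 8]{CL}. We steer the predictor by a drift of small relative entropy, in the manner of the F\"ollmer drift arguments in \cite{Eld}. Bounding an accumulated estimation error by an expected supremum is also the idea of \cite{Zad}, and suprema are related to codes in \cite{CR}.

\begin{proof}[Proof of Lemma \ref{compress}]
Fix $N$ and put $b_N=\E\sup_{n\ge N}|\sum_c\eps_cw_n(c)|$. Cut each $w_n$ into layers
\[ w_n^l(c)=\min\big(1,(2^lw_n(c)-1)^+\big),\qquad l\ge1. \]
Then
\begin{equation}\label{layers}
w_n=\sum_l2^{-l}w_n^l,\qquad\sum_l2^{-l}|\operatorname{supp}w_n^l|\le2.
\end{equation}

\textit{Step 1: a predictor.} Let $y_{l,c}$ be independent fair signs, with law $P$. For $M\ge N$ put
\[ Z_n=\sum_{l,c}2^{-l}w_n^l(c)y_{l,c},\qquad F_M=\max_{N\le n\le M}Z_n. \]
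Both lie in $[-1,1]$. For fixed $y$, the sum $\sum_l2^{-l}w_n^l(c)y_{l,c}$ is a $1$-Lipschitz function of $w_n(c)$ that vanishes at $0$. Replacing $y_{l,c}$ by $\eps_cy_{l,c}$ and applying (P2) gives $\E F_M\le2b_N$.

Only finitely many cells affect $F_M$. Reveal their signs layer by layer, using a fixed order of the cells within each layer. The martingale of $F_M$ gives
\begin{equation}\label{mart}
F_M=\E F_M+\sum_{l,c}2^{-l}p_M^l(c)y_{l,c},
\end{equation}
where $p_M^l(c)$ depends only on earlier signs. The series converges uniformly, because $F_M$ is continuous in $y$. Changing $y_{l,c}$ from $-1$ to $1$ increases $F_M$ by an amount in $[0,2^{1-l}]$, so $0\le p_M^l(c)\le1$.

The number $\E F_M$ is computable, and the vector $p_M^l$ is a computable function of finitely many signs, uniformly in $N,M,l$. The difference $F_M-F_{M'}$ has constant sign, so orthogonality in \eqref{mart} gives
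\begin{equation}\label{stable}
4^{-l}\,\E\|p_M^l-p_{M'}^l\|_2^2\le\E(F_M-F_{M'})^2\le2|\E F_M-\E F_{M'}|.
\end{equation}

\textit{Step 2: steering the predictor.} Fix $n\ge N$. Let $P^*$ be the law under which $y_{l,c}$, given the earlier signs, has mean $w_n^l(c)-p_n^l(c)\in[-1,1]$. Put
\[ \gamma_l=\E^*\|w_n^l-p_n^l\|_2^2,\qquad\Gamma_l=\gamma_1+\dots+\gamma_l. \]
By \eqref{mart}, we have $0\le\E^*(F_n-Z_n)=\E F_n-\sum_l2^{-l}\gamma_l$. Therefore
\begin{equation}\label{energy}
\sum_l2^{-l}\Gamma_l=2\sum_l2^{-l}\gamma_l\le4b_N.
\end{equation}
By (P3) and the chain rule, $P^*$ has relative entropy at most $\Gamma_l$ with respect to $P$ on the first $l$ layers. The event $\|p_n^l-w_n^l\|_2^2\le2\gamma_l$ depends only on those layers and has $P^*$-probability at least $1/2$. So (P3) gives
\begin{equation}\label{hit}
P\big(\|p_n^l-w_n^l\|_2^2\le2\gamma_l\big)\ge2^{-m},\qquad m=\lceil3\Gamma_l\rceil+2.
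\end{equation}

\textit{Step 3: a description that does not mention $n$.} Put $\eta=2^{-2l-m-3}$ and $s=\lceil\sqrt{2\gamma_l}\rceil+1$. Choose an integer $z\in[0,1/\eta]$ with $|\E F_n-z\eta|<\eta$. Given $N,l,m,z$, a dovetailed search finds some $M\ge N$ with $|\E F_M-z\eta|<\eta$. By \eqref{stable} and Markov's inequality, $P(\|p_M^l-p_n^l\|_2>1)\le2^{-m-1}$. Together with \eqref{hit}, this gives
\[ P\big(\|p_M^l-w_n^l\|_2\le s\big)\ge2^{-m-1}. \]

Now enumerate the finitely supported rational vectors $v$, with entries in $[0,1]$, for which
\[ P\big(\|p_M^l-v\|_2<s+1\big)>2^{-m-2}. \]
This condition is recursively enumerable. Keep a vector only if it is at distance at least $2s+2$ from all vectors kept earlier. The open balls of radius $s+1$ around the kept vectors are disjoint, so fewer than $2^{m+2}$ vectors are kept.

Rational vectors arbitrarily close to $w_n^l$ are enumerated. Hence some kept vector $v^l$ is within $2s+3$ of $w_n^l$. It is described by $N,l,m,s,z$ and its rank among the kept vectors. Thus
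\begin{equation}\label{code}
\|v^l-w_n^l\|_2^2\le C(\gamma_l+1),\qquad K(v^l)\le C(\Gamma_l+l)+C_N,
\end{equation}
where $C$ is absolute and $C_N$ does not depend on $n$ or $l$.

\textit{Step 4: from vectors to sets.} Fix an integer $t\ge1$, and let $A_{l,i}=\{c:v^l(c)\ge i/t\}$ for $1\le i\le t$. Then $K(A_{l,i})\le K(v^l)+C_t$. The vector $\bar v^l=t^{-1}\sum_i\mathbf 1_{A_{l,i}}$ is $v^l$ rounded down to multiples of $1/t$. At cells where $w_n^l=0$, we have $\bar v^l\le t(v^l)^2$. At all other cells, $|\bar v^l-w_n^l|\le2/t+t(v^l-w_n^l)^2$. Hence
\begin{equation}\label{round}
\|\bar v^l-w_n^l\|_1\le\frac2t|\operatorname{supp}w_n^l|+Ct(\gamma_l+1).
\end{equation}

By Jensen's inequality, $\|w_n\|_\infty\le\E|\sum_c\eps_cw_n(c)|\to0$. So $w_n^l=0$ for all $l<l_0(n)$, where $l_0(n)\to\infty$. Choose $l_1(n)$ so that the layers beyond it contribute mass at most $1/n$ to $w_n$. Give $A_{l,i}$ the coefficient $2^{-l}/t$ for $l_0\le l\le l_1$. By \eqref{layers}, \eqref{energy}, \eqref{code} and \eqref{round}, the quantity in the lemma is at most
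\[ \frac1n+\frac4t+Ct\,b_N+\sum_{l\ge l_0(n)}2^{-l}(Cl+C_{N,t}). \]
Its infimum over all choices of coefficients therefore has upper limit at most $4/t+Ctb_N$ as $n\to\infty$. Letting $N\to\infty$ and then $t\to\infty$ completes the proof.
\end{proof}

\end{document}
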